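\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Reducing the Maximal-Error Capacity of Arbitrarily Varying Channels to the Graph Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon capacity of a graph is a special case of the capacity of an arbitrarily varying channel with deterministic encoding and maximal error probability. The latter has been determined only for special classes of channels. We show that the graph capacity is the only obstacle. For every finite such channel with an unconstrained jammer, the capacity is $\max_P\min\{J(P),c(G,P)\}$, where $J(P)$ is the worst-case mutual information and $c(G,P)$ is the capacity of the confusion graph within the type $P$. The formula also holds when the input is classical but the output and the jammer are finite-dimensional quantum systems, even if the jammer entangles the channel uses. It follows that these capacities are computable if and only if the graph capacity is. When the confusion graph is perfect, and so for every such channel with at most four input letters, the formula is single-letter. The proof gives a zero-error code a memory, and uses it to make the code list decodable at almost no cost in rate.
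\end{abstract}

\section{Introduction}
A graph $G$ on an alphabet records which letters a receiver might mistake for one another. Two letters are {\em confusable} if they are equal or adjacent, and {\em distinguishable} otherwise. A zero-error code of length $n$ is a set of words, any two of which are distinguishable in some position. This is an independent set in the strong power $G^{\boxtimes n}$, and the best growth rate is the graph capacity \cite{Shannon},
\begin{equation}
\Theta(G)=\lim_{n\to\infty}\alpha\big(G^{\boxtimes n}\big)^{1/n}.
\end{equation}
There are good upper bounds in special cases \cite{Lovasz,Haemers}, but no algorithm is known that approximates $\Theta$ to a given accuracy. Meiburg \cite{Meiburg} approached this question by treating codes as languages of finite automata, and showed that convergent upper bounds for reversible automata would be enough. We take from that work the view of a zero-error code as the output of a machine with memory. Our question is what else an algorithm for $\Theta$ would compute.

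The natural candidate is the {\em arbitrarily varying channel} \cite{BBT}, a channel $W(y|a,s)$ whose state $s$ is chosen at each use by a jammer. For average error probability its capacity has a single-letter formula \cite{CN}. For deterministic encoding and maximal error probability, where the jammer in effect knows the codeword, the problem goes back to Kiefer and Wolfowitz \cite{KW}, who decided when the capacity is positive. Ahlswede and Wolfowitz \cite{AW} solved the case of binary outputs, and Ahlswede \cite{A70} showed that the general case contains $\Theta$. He later solved the case where the jammer cannot make two different letters produce the same output distribution \cite{A80}.

The closest earlier result is due to Csisz\'ar and K\"orner \cite{CK}. They achieve the rate $\min\{J(P),D(P)\}$ for every input distribution $P$. Here $J(P)$ is the least mutual information that the jammer can force, and $D(P)$ is the Gilbert--Varshamov rate of the confusion graph: the least $I(X;X')$ with $X$ and $X'$ distributed as $P$ and always confusable. The same paper introduced the graph capacity within a type, $c(G,P)\ge D(P)$. With list decoding the graph disappears and the capacity is $\max_PJ(P)$ \cite{A93}. See \cite{LN} for a survey, and \cite{BBJN,BDNW} for quantum versions of the model.

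A good code of type $P$ has to meet two requirements. Its rate can be at most $J(P)$, and it must be an independent set, so its rate can be at most $c(G,P)$. Random codes approach the first limit, while the second is approached by highly structured codes about which we know very little. In this paper we show that the two requirements do not conflict (Theorem~\ref{thm:main}):
\begin{equation}\label{eq:main}
C=\max_P\ \min\{J(P),\,c(G,P)\}.
\end{equation}
This holds for any finite input alphabet and any finite-dimensional output and jammer, classical or quantum, provided that the jammer has no cost constraint. The upper bound is standard. To my knowledge, the matching lower bound is new even for classical channels.

Several other capacities have recently been shown to be uncomputable \cite{Wydaeghe,Quantum}. By Theorem~\ref{thm:comp}, this one is computable exactly when $\Theta$ is. We do not decide whether $\Theta$ is computable. For perfect confusion graphs no such assumption is needed, and Appendix~\ref{app} gives a single-letter formula. It also shows that the jammed pentagon keeps its full rate $\frac12\log5$ when $12\%$ of its outputs are erased at random.

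\section{Graph Capacity and Jammed Channels}
We use one model for the classical and quantum cases. Logarithms are in base two, $H$ is the von Neumann entropy, and $\preceq$ is the semidefinite order.

\begin{definition}[Jammed channel]
A {\em jammed channel} $\N$ consists of a finite alphabet $\X$ and, for each $a\in\X$, a quantum channel $\N_a$ from a system $S$ to a system $B$, both finite-dimensional. Write $d=\dim B$ and $\N_x=\N_{x_1}\otimes\dots\otimes\N_{x_n}$.

A {\em code} assigns a word $x(m)\in\X^n$ to each message $m\in\M$, and has a measurement $(D_m)$ on $B^{\otimes n}$. Its {\em error} is
$$\max_{m}\ \max_{\sigma}\ \tr\big[(1-D_m)\N_{x(m)}(\sigma)\big],$$
where $\sigma$ ranges over all states on $S^{\otimes n}$. The {\em capacity} $C(\N)$ is the supremum of the rates $R$ for which there are codes with $|\M|\ge2^{nR}$ and error tending to zero as $n\to\infty$.
\end{definition}

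A classical arbitrarily varying channel is the case
$$\N_a(\sigma)=\sum_{s,y}\langle s|\sigma|s\rangle\,W(y|a,s)\,|y\rangle\langle y|.$$
There a measurement is a randomized decoder. This gives no extra power, since the deterministic decoder that outputs $m$ when $\langle y|D_m|y\rangle>1/2$ has at most twice the error.

Let $\K_a$ be the compact convex set of states that $\N_a$ can output. The {\em confusion graph} $G$ joins two distinct letters $a,a'$ when $\K_a\cap\K_{a'}\ne\emptyset$. For a distribution $P$ on $\X$, put
\begin{equation}\label{eq:J}
J(P)=\min_{\rho_a\in\K_a}\Big[H\Big(\sum_aP(a)\rho_a\Big)-\sum_aP(a)H(\rho_a)\Big].
\end{equation}
This function is continuous and concave. For a classical channel it is the least $I(X;Y)$ when the state may depend on the input letter.

The {\em type} of a word is the distribution of its letters.

\begin{definition}[Capacity within a type]
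Consider the pairs $(P,r)$ such that some $G^{\boxtimes\ell}$ has an independent set $I_0$ of words of type $P$, with $0\le r\le\frac1\ell\log|I_0|$. Let $\Gamma(G)$ be the closure of this set of pairs, and let $c(G,P)=\max\{r:(P,r)\in\Gamma(G)\}$.
\end{definition}

Products of independent sets are independent, so the compact set $\Gamma(G)$ is convex. Hence $c(G,\cdot)$ is concave and upper semicontinuous. There are only polynomially many types of each length, so $\max_Pc(G,P)=\log\Theta(G)$.

\begin{theorem}\label{thm:main}
Every jammed channel $\N$, with confusion graph $G$, has capacity
$$C(\N)=\max_P\min\{J(P),c(G,P)\}.$$
\end{theorem}

\begin{proof}[Proof of the upper bound]
If two codewords are confusable in every position, the jammer can make their outputs identical, and the error is at least $1/2$. So the codewords of a code with small error form an independent set.

Take codes of rate $R>0$ with error tending to zero, and keep only the codewords of the most common type $P_n$. The rate is still at least $R-o(1)$. Along a subsequence $P_n\to P$, and then $R\le c(G,P)$.

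Now let the jammer turn each letter $a$ into the state $\rho_a$ that attains $J(P_n)$. By subadditivity and concavity of entropy, the Holevo information between a uniform message and the output is at most $nJ(P_n)$. The Holevo bound and Fano's inequality give $R\le J(P)$.
\end{proof}

The lower bound takes up the next three sections. It uses distinguishability through the following observables. If $a,a'$ are distinguishable, a hyperplane strictly separates $\K_a$ from $\K_{a'}$. After shifting and scaling, we obtain Hermitian operators $F_{aa'}=-F_{a'a}$ of norm at most one, and a constant $\tau\in(0,1)$, such that
\begin{equation}\label{eq:sep}
\tr(F_{aa'}\rho)\ge\tau\qquad\text{for all }\rho\in\K_a.
\end{equation}
Equivalently, $\N_a^\dagger(F_{aa'}-\tau)\succeq0$. For confusable pairs we set $F_{aa'}=0$.

\section{Scrambling a Code}
Our aim here is a zero-error code for which the receiver can narrow the message down to a bounded number of candidates, even after ignoring a few outputs.

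\subsection{Tests}
We first need a test of whether an output could have come from a given word. For a classical channel, one can test whether the empirical mutual information is at least $\gamma$. The quantum version below is Hayashi's universal test \cite{Hayashi}, combined with the postselection technique of \cite{CKR}.

\begin{theorem}\label{thm:test}
Fix a jammed channel and $\gamma,\kappa>0$. There are projectors $T_x$ on $B^{\otimes b}$, for $x\in\X^b$, with the following properties. The implied constants do not depend on $x$ or $\sigma$.
\begin{enumerate}
\item The average of $T_x$ over all words of any one type is $\preceq\poly(b)\,2^{-b\gamma}$.
\item If the type $P$ of $x$ has $J(P)\ge\gamma+2\kappa$, then $\tr[T_x\N_x(\sigma)]\ge1-2^{-\Omega(b)}$ for every state $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
On either of the systems $S$ and $B$, let $\omega_k=\int\rho^{\otimes k}d\rho$, where $\rho$ is the marginal of a Haar random pure state on two copies of the system. For a word $x$ in which each letter $a$ occurs $k_a$ times, let $\omega_x=\bigotimes_a\omega_{k_a}$, with each factor placed on the positions of its letter. Every state $\xi$ invariant under the permutations that fix $x$ satisfies
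\begin{equation}\label{eq:post}
\xi\preceq\poly(b)\,\omega_x.
\end{equation}
Indeed, the canonical purification of $\xi$ lies in a tensor product of symmetric subspaces, so it is dominated by the projector onto that product. This projector has polynomial rank, and its normalized partial trace is $\omega_x$. In particular, $\xi\preceq\poly(b)\,\omega_b$ if $\xi$ is invariant under all permutations.

The state $\omega_k$ commutes with $V^{\otimes k}$ for every unitary $V$. This is a polynomial identity in the entries of $V$, so it holds for every matrix $V$. It follows that $\omega_x$ commutes with every state of the form $\rho_x=\rho_{x_1}\otimes\dots\otimes\rho_{x_b}$, and so with $\omega_b$.

Let $T_x$ project onto the nonnegative eigenspaces of $\omega_x-2^{b\gamma}\omega_b$. Then $\tr(T_x\omega_b)\le2^{-b\gamma}$. The average $\bar T$ over a type is permutation invariant, and so is the maximally mixed state $\xi$ on its top eigenspace. Therefore $\|\bar T\|=\tr(\bar T\xi)\le\poly(b)\,2^{-b\gamma}$, which is the first property.

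For the second, we may average $\sigma$ over the permutations that fix $x$, since they also fix $T_x$. By \eqref{eq:post} on the system $S$, it is then enough to show that $\tr[(1-T_x)\rho_x]\le2^{-\Omega(b)}$, uniformly in the choice of $\rho_a\in\K_a$. Put
$$\bar\rho=\sum_aP(a)\rho_a,\qquad \bar h=H(\bar\rho),\qquad h=\sum_aP(a)H(\rho_a),$$
so that $\bar h-h\ge\gamma+2\kappa$. Let $\Pi_1$ project onto the eigenvalues of $\omega_x$ below $2^{-b(h+\kappa)}$. Let $\Pi_2$ project onto the eigenvalues of $\omega_b$ above $2^{-b(\bar h-\kappa)}$. In a common eigenbasis we see that $1-T_x\preceq\Pi_1+\Pi_2$.

By \eqref{eq:post} and commutativity, $\tr(\Pi_1\rho_x)$ is at most the total weight of the eigenvalues of $\rho_x$ below $\poly(b)\,2^{-b(h+\kappa)}$. The projector $\Pi_2$ is permutation invariant, and $b$ independent samples from $P$ have type $P$ with probability at least $1/\poly(b)$. Hence $\tr(\Pi_2\rho_x)\le\poly(b)\tr(\Pi_2\bar\rho^{\otimes b})$. As $\Pi_2$ has rank at most $2^{b(\bar h-\kappa)}$, the last trace is at most $2^{-b\kappa/2}$ plus the weight of the eigenvalues of $\bar\rho^{\otimes b}$ above $2^{-b(\bar h-\kappa/2)}$.

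Both weights are large deviation probabilities for a sum of $b$ independent variables $-\log\lambda$, where an eigenvalue $\lambda$ is drawn with probability $\lambda$. The means of the sums are $bh$ and $b\bar h$. Since $\E\lambda^{-1/2}\le\sqrt d$, Bernstein's inequality bounds both by $2^{-\Omega(b)}$, uniformly in the states.
\end{proof}

\subsection{A Code with Memory}
Suppose we send several blocks from one zero-error code. To tell two messages apart, only the first block in which they differ is needed. So the encoder is free to shuffle the positions of each block, by a permutation that depends on all the earlier blocks. Two messages get the same shuffle up to and including their first difference, and unrelated shuffles afterwards.

The result is a random tree code \cite{Forney} in which the branches at every node form an independent set. Relying on the first difference to make room for a second requirement is an idea from the work of Gargano, K\"orner and Vaccaro on families of graphs \cite{GKV}. The final step, shrinking lists by passing to a random subcode, is also standard.

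We will use the matrix Chernoff bound in the following form \cite[Theorem 1.1]{Tropp}. If $Z_1,Z_2,\dots$ are finitely many independent random $D\times D$ matrices with $0\preceq Z_i\preceq\beta$ and $\sum_i\E Z_i\preceq\mu$, then for $z\ge\mu$,
\begin{equation}\label{eq:chernoff}
\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge z\Big]\le D\,(e\mu/z)^{z/\beta}.
\end{equation}

\begin{theorem}\label{thm:code}
Let $I_0$ be an independent set in $G^{\boxtimes\ell}$ whose words have type $P$. Let $0<R<\min\{J(P),\frac1\ell\log|I_0|\}$, and let $K\ge3$ be an integer. There are constants $\delta>0$ and $L$ such that, for every large multiple $n$ of $K\ell$, there are words $x(m)\in\X^n$, $m\in\M$, with these properties.
\begin{enumerate}
\item $|\M|\ge\frac12\,2^{nR(1-2/K)}$.
\item The words of any two different messages are distinguishable in at least $\delta n$ positions.
\item For every set $A$ of at most $\sqrt n$ positions there are projectors $T^A_m$, acting only on the outputs outside $A$, such that
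\begin{equation}\label{eq:list}
\sum_{m\in\M}T^A_m\preceq L,\qquad \tr\big[T^A_m\N_{x(m)}(\sigma)\big]\ge1-\epsilon_n\quad\text{for all }m,\sigma.
\end{equation}
Here $\epsilon_n=2^{-\Omega(n)}$ does not depend on $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $b=n/K$. The Gilbert--Varshamov bound over the alphabet $I_0$ gives a set $I\subseteq I_0^{b/\ell}$ of size $\lceil2^{bR}\rceil$, whose relative Hamming distance is at least a positive constant. Its words have length $b$ and type $P$. Since $I_0$ is independent, any two of them are distinguishable in at least $\delta n$ positions, for a constant $\delta>0$.

For every $u\in I^j$ with $0\le j<K$, draw an independent uniform permutation $\pi_u$ of $b$ positions. The message $m=(m_1,\dots,m_K)\in I^K$ is sent as the word whose $j$th block is
$$x^j(m)=\pi_{(m_1,\dots,m_{j-1})}(m_j).$$
At the first $j$ where two messages differ, both use the same permutation. This proves the second property.

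Choose $\gamma>R$ and $\kappa>0$ with $\gamma+3\kappa\le J(P)$. Fix $A$. For a word $v$ placed in block $j$, let $T_{j,v}$ be the test of Theorem~\ref{thm:test} for the word that remains when the positions in $A$ are deleted. Put $T^A_m=\bigotimes_jT_{j,x^j(m)}$. The shortened blocks have length $b-O(\sqrt b)$ and type $P+o(1)$. By continuity of $J$, each of the $K$ tests rejects the true message with probability $2^{-\Omega(n)}$. A union bound gives the second inequality in \eqref{eq:list}.

For the first inequality, note that a randomly permuted and then shortened word is uniformly distributed once we condition on its type. So for large $n$,
\begin{equation}\label{eq:subcritical}
\E_\pi\sum_{v\in I}T_{j,\pi(v)}\preceq|I|\poly(b)\,2^{-(b-\sqrt n)\gamma}\preceq\tfrac16.
\end{equation}
For $u\in I^j$, let $T^A_u$ be the product of the tests of its $j$ blocks, and put $\Sigma_j=\sum_{u\in I^j}T^A_u$, with $\Sigma_0=1$. Then
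$$\Sigma_j=\sum_{u\in I^{j-1}}\Big(T^A_u\otimes\sum_{v\in I}T_{j,\pi_u(v)}\Big).$$
Condition on the permutations for the first $j-1$ blocks, and suppose that $\Sigma_{j-1}\preceq b^2|I|$. The summands are independent and have norm at most $|I|$. By \eqref{eq:subcritical}, their expectations add up to at most $b^2|I|/6$. So \eqref{eq:chernoff} gives $\Sigma_j\preceq b^2|I|$, except with probability $d^n2^{-b^2}$. There are at most $K2^n$ pairs $(j,A)$. We can therefore fix the permutations so that $\Sigma_K\preceq b^2|I|$ for every $A$.

Finally, put each message in $\M$ independently with probability $|I|^{-2}$. With probability tending to one, $|\M|\ge\frac12|I|^{K-2}$, which is the first property. The expectation of $\sum_{m\in\M}T^A_m$ is at most $b^2/|I|\le2^{-bR/2}/e$. Take $L=\lceil(2K/R)\log(4d)\rceil$. By \eqref{eq:chernoff}, the norm of this sum exceeds $L$ with probability at most $d^n2^{-LbR/2}\le4^{-n}$. A union bound over $A$ finishes the proof.
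\end{proof}

Since $J$ is continuous, $\min\{J(P),\frac1\ell\log|I_0|\}$ comes arbitrarily close to the right side of \eqref{eq:main}. We can also take $K$ as large as we like. So Theorem~\ref{thm:main} will follow once we decode these codes with vanishing error. Other lengths are handled by adding a bounded number of letters that the receiver ignores.

\section{Decoding with Two Lists}\label{sec:classical}
We do the classical case first. It is covered by the next section too, but here the decoder is explicit.

The receiver would like to form a short list and then compare the candidates in pairs, using \eqref{eq:sep}. The difficulty is that a wrong candidate is on the list precisely because the noise happened to favor it. We avoid this by holding back a random set of outputs and forming two lists. One list is independent of which positions were held back, and the other is independent of the noise in them. That list decodability and distance together give unique decoding was shown for the symmetric channel in \cite{PSW}, by a different argument; see also \cite{KH}.

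\begin{theorem}
For a classical arbitrarily varying channel, the codes of Theorem~\ref{thm:code} can be decoded with error $2^{-\Omega(\sqrt n)}$.
\end{theorem}
\begin{proof}
For an output word $y$, let $\mathcal L_A=\{m:\langle y|T^A_m|y\rangle\ge1/2\}$. This list depends only on the outputs outside $A$. By \eqref{eq:list}, it has at most $2L$ members, and it misses the true message with probability at most $2\epsilon_n$.

The receiver draws a uniform set $A$ of $k=\lfloor\sqrt n\rfloor$ positions. Say that $m$ {\em beats} $m'$ if
$$\sum_{i\in A}\langle y_i|F_{x_i(m)\,x_i(m')}|y_i\rangle>0.$$
Two messages cannot beat each other. The receiver outputs the member of $\mathcal L_\emptyset\cap\mathcal L_A$ that beats all the other members, if there is one.

Fix the true message $m$ and the state sequence. Call $m'\ne m$ {\em exposed} if $A$ contains at least $\delta k/2$ positions where $x(m)$ and $x(m')$ are distinguishable. The list $\mathcal L_\emptyset$ is independent of $A$. By Hoeffding's inequality for sampling without replacement, all its members other than $m$ are exposed, except with probability $2Le^{-\delta^2k/2}$.

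Now condition on $A$ and on the outputs outside $A$. This fixes $\mathcal L_A$, and the outputs in $A$ are still independent with their original distributions. For an exposed $m'$, the comparison has at least $\delta k/2$ terms in $[-1,1]$ with mean at least $\tau$, and its other terms are zero. So $m$ beats every exposed member of $\mathcal L_A$, except with probability $2Le^{-\tau^2\delta k/4}$. The total error is at most
$$4\epsilon_n+2Le^{-\delta^2k/2}+2Le^{-\tau^2\delta k/4}.\qedhere$$
\end{proof}

\section{Quantizing}
For a quantum output the tests $T^A_m$ need not commute, and \eqref{eq:list} no longer gives a list. We reverse the two steps. The receiver will first learn, at a few random positions, a clique of $G$ that contains the transmitted letter. This can be done almost without disturbing the output. The tests are applied afterwards, and only to the messages that agree with those cliques.

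\begin{theorem}\label{thm:quantum}
For every jammed channel, the codes of Theorem~\ref{thm:code} can be decoded with error tending to zero.
\end{theorem}

The proof occupies this section. Fix an integer $t$ and an odd integer $r$. Implied constants may depend on $t$, $r$, $L$ and the channel, but not on $n$ or on the jammer's strategy.

\subsection{Fixing the Jammer}
A {\em strategy} is a family of operators $\sigma_m\succeq0$ on $S^{\otimes n}$ with $\sum_m\tr\sigma_m=1$. It chooses both a distribution on messages and an attack on each of them. The quantity
$$\sum_m\tr\big[(1-D_m)\N_{x(m)}(\sigma_m)\big]$$
is affine in the strategy and in the decoder, and both range over compact convex sets. Its maximum over strategies is the error of the code. By the minimax theorem, it is enough to find a decoder for each strategy separately, with a uniform bound on this quantity.

So fix a strategy. The message $M$ and the outputs $B_1,\dots,B_n$ are in the state
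$$\rho=\sum_m|m\rangle\langle m|\otimes\rho_m,\qquad\rho_m=\N_{x(m)}(\sigma_m).$$
Let $E$ consist of the outputs outside a set $A$ of at most $\sqrt n$ positions. The test $\sum_m|m\rangle\langle m|\otimes T^A_m$ accepts $\rho_{ME}$ with probability at least $1-\epsilon_n$. It accepts the product of a uniform message and $\rho_E$ with probability at most $L/|\M|$. The relative entropy between these two states is $\log|\M|-H(M|E)$. By data processing, it is at least $(1-\epsilon_n)\log(|\M|/L)-1$. So for large $n$,
\begin{equation}\label{eq:entropy}
H(M|E)\le\log L+2.
\end{equation}

\subsection{Rebuilding Discarded Outputs}
Let $N=\lfloor\sqrt n/t\rfloor$. Draw a uniformly random sequence $U_1,\dots,U_N$ of disjoint sets of $t$ positions. Let $E_j$ consist of the outputs outside $U_j\cup\dots\cup U_N$. Conditional entropies of the classical variable $M$ are nonnegative, so the chain rule and \eqref{eq:entropy} give
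$$\sum_{j=1}^NI(M;B_{U_j}\mid E_j)\le H(M|E_1)\le\log L+2.$$
Draw $j$ uniformly, and write
$$U=U_j,\qquad A=U_{j+1}\cup\dots\cup U_N,\qquad E=E_j,\qquad\eta=I(M;B_U\mid E).$$
Then $\E\eta=O(n^{-1/2})$. Given $A$, the set $U$ is uniform among the $t$-subsets of its complement. The systems $E$ and $B_U$ together are exactly the outputs outside $A$.

The theorem of Fawzi and Renner \cite{FR} gives a channel $\mathcal R$ from $E$ to $EB_U$ such that the fidelity $\|\sqrt{\rho_{MEB_U}}\sqrt{\mathcal R(\rho_{ME})}\|_1$ is at least $2^{-\eta/2}$. In particular,
$$\|\mathcal R(\rho_{ME})-\rho_{MEB_U}\|_1\le2\sqrt\eta.$$
The receiver keeps only $E$ and applies $\mathcal R$ to it repeatedly, obtaining a new copy of $B_U$ each time. This use of a recovery map comes from Li and Winter \cite{LW}. Let $\rho^{(s)}$ be the state of $M$, $E$ and the newest copy after $s$ rounds, with the older copies traced out. Channels do not increase the trace norm, so by induction
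\begin{equation}\label{eq:drift}
\|\rho^{(s)}-\rho_{MEB_U}\|_1\le2s\sqrt\eta.
\end{equation}
We will use at most $r|\X|^2+1$ rounds.

\subsection{Reading a Clique}
For each distinguishable pair $\{a,a'\}$, the receiver spends $r$ rounds. At each position $i\in U$, it measures the $r$ new copies with the operators $(1\pm F_{aa'})/2$, and gets outcomes $Y_1,\dots,Y_r\in\{\pm1\}$. It strikes out $a$ at position $i$ if their sum is negative, and otherwise it strikes out $a'$. Let $Z_i$ be the set of letters never struck out at $i$. Any two letters in $Z_i$ are confusable.

We claim that the transmitted letter is rarely struck out. Fix $i$, $a$ and $a'$. Let $\mathbf 1_a$ indicate that $x_i(M)=a$, and put
$$W_s=\prod_{s<s'\le r}(1-\tau Y_{s'}),\qquad0\le s\le r.$$
The outcomes after $Y_s$ are produced by acting on $E$ alone. So there is an operator $0\preceq Q_s\preceq2^r$ on $E$ such that $\E[\mathbf 1_a(Y_s-\tau)W_s]$ is the expectation of
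$$\mathbf 1_a\otimes Q_s\otimes(F_{aa'}-\tau)_i$$
in the state at the round that produces $Y_s$. In the true state $\rho_{MEB_U}$, this observable has nonnegative expectation, because $\N_a^\dagger(F_{aa'}-\tau)\succeq0$. That holds even when the jammer's input is entangled. By \eqref{eq:drift}, therefore,
$$\E[\mathbf 1_a(Y_s-\tau)W_s]\ge-O(\sqrt\eta).$$
Since $W_{s-1}=(1-\tau Y_s)W_s$, we get
$$\E[\mathbf 1_aW_{s-1}]\le(1-\tau^2)\,\E[\mathbf 1_aW_s]+O(\sqrt\eta),$$
and so $\E[\mathbf 1_aW_0]\le(1-\tau^2)^r+O(\sqrt\eta)$. If the sum of the outcomes is negative, then $W_0\ge(1-\tau^2)^{r/2}$. Markov's inequality shows that $a$ is both transmitted and struck out by this vote with probability at most $(1-\tau^2)^{r/2}+O(\sqrt\eta)$. The same holds for $a'$, with the signs reversed.

Let $\M_Z=\{m:x_i(m)\in Z_i\text{ for all }i\in U\}$. Summing over positions and ordered pairs of letters,
\begin{equation}\label{eq:survive}
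\Pr[M\notin\M_Z]\le t|\X|^2(1-\tau^2)^{r/2}+O(\sqrt\eta).
\end{equation}

\subsection{Correctness}
The receiver applies $\mathcal R$ one last time, and now holds a system $EB_U$ on which the tests $T^A_m$ act. It measures with
$$\Sigma^{-1/2}\,T^A_m\,\Sigma^{-1/2}\quad(m\in\M_Z),\qquad\Sigma=\sum_{m\in\M_Z}T^A_m.$$
The inverse is taken on the support of $\Sigma$, and the remaining outcome counts as an error. The inequality of Hayashi and Nagaoka \cite[Lemma 2]{HN} says that, for $0\preceq T\preceq1$ and $V\succeq0$,
$$1-(T+V)^{-1/2}\,T\,(T+V)^{-1/2}\preceq2(1-T)+4V.$$

Let $V_m$ be the sum of $T^A_{m'}$ over those $m'\ne m$ whose words are confusable with $x(m)$ at every position of $U$. If $m\in\M_Z$, then every other member of $\M_Z$ occurs in this sum. The operator for a wrong answer is then at most $2(1-T^A_m)+4V_m$. This bound is positive semidefinite, has norm at most $2+4L$, and does not depend on the sets $Z_i$. We can therefore sum over all their values and use \eqref{eq:drift} to return to the true state. For the given $A$ and $U$, the error probability is at most
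$$\Pr[M\notin\M_Z]+2\epsilon_n+4\sum_m\tr(V_m\rho_m)+O(\sqrt\eta).$$

It remains to average over $A$ and $U$. For large $n$, any two codewords are distinguishable in at least $\delta n/2$ positions outside $A$. Given $A$, the set $U$ misses all of these with probability at most $(1-\delta/2)^t$. The tests $T^A_{m'}$ do not depend on $U$, so \eqref{eq:list} gives $\E[V_m\mid A]\preceq L(1-\delta/2)^t$. Also $\E\sqrt\eta=O(n^{-1/4})$. With \eqref{eq:survive}, the error against any strategy is at most
$$4L(1-\delta/2)^t+t|\X|^2(1-\tau^2)^{r/2}+O(n^{-1/4}).$$
We make this as small as we please by choosing $t$, then $r$, then $n$. This proves Theorem~\ref{thm:quantum}, and with it Theorem~\ref{thm:main}. \qed

\section{Computability}
Formula \eqref{eq:main} involves $c(G,P)$ rather than $\Theta$ itself. We can pass between them by weighting the vertices, a duality familiar from the study of probabilistic graphs \cite{Marton,Vrana}. For positive integers $w=(w_a)$, let $G^w$ have vertices $(a,j)$ with $1\le j\le w_a$. Join $(a,j)$ to $(a',j')$ exactly when $a$ and $a'$ are adjacent in $G$. Write $P\cdot\log w=\sum_aP(a)\log w_a$.

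\begin{theorem}\label{thm:weights}
For every graph $G$,
\begin{align}
\log\Theta(G^w)&=\max_P\,\big[c(G,P)+P\cdot\log w\big],\label{eq:w1}\\
c(G,P)&=\inf_w\,\big[\log\Theta(G^w)-P\cdot\log w\big].\label{eq:w2}
\end{align}
\end{theorem}
\begin{proof}
A word of length $\ell$ and type $P$ has $2^{\ell P\cdot\log w}$ lifts to $G^w$. All the lifts of an independent set together form an independent set. This gives ``$\ge$'' in \eqref{eq:w1}.

Conversely, take an independent set in $(G^w)^{\boxtimes\ell}$. At a polynomial cost, assume that all its underlying words have one type $P$. For each position and each letter $a$, choose one of the $w_a$ copies at random, and keep the words that use only chosen copies. Each word survives with probability $2^{-\ell P\cdot\log w}$. The survivors project injectively to an independent set in $G^{\boxtimes\ell}$. This gives ``$\le$''.

Since $c(G,\cdot)$ is concave and upper semicontinuous, $c(G,P)$ is the infimum over $\lambda\in\mathbb R^\X$ of $\max_Q[c(G,Q)+Q\cdot\lambda]-P\cdot\lambda$. This expression is continuous in $\lambda$ and unchanged by adding a constant vector. Up to constant vectors, the vectors $\log w$ are dense, and \eqref{eq:w2} follows.
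\end{proof}

Call a quantity {\em computable} if a single algorithm, given an instance and a rational $\epsilon>0$, finds it to within $\epsilon$.

\begin{theorem}\label{thm:comp}
The following are equivalent.
\begin{enumerate}
\item The graph capacity $\Theta$ is computable.
\item $C(\N)$ is computable for classical arbitrarily varying channels with rational transition probabilities.
\item $C(\N)$ is computable for jammed channels whose Choi matrices have entries in $\mathbb Q(i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The third statement contains the second. That the second implies the first is Ahlswede's observation \cite{A70}. Given $G$, let the state $s$ be a vertex. On input $a$, output $\{a,s\}$ if this is an edge, and $\{a\}$ otherwise. The confusion graph is $G$, and every independent set can be decoded without error. So the capacity is $\log\Theta(G)$.

Now assume the first statement. Whether $\K_a$ meets $\K_{a'}$ is a sentence in the first-order theory of the reals, so we can compute $G$. The function $J$ can be approximated uniformly by a grid search in \eqref{eq:J}. Enumerating independent sets of a single type gives lower bounds that converge to $C(\N)$, by Theorem~\ref{thm:main}. For upper bounds, put
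$$f_k(P)=\min\Big\{J(P),\ \min_{w\in\{1,\dots,k\}^\X}\big[\log\Theta(G^w)-P\cdot\log w\big]\Big\}.$$
We can approximate $u_k=\max_Pf_k(P)$ to any accuracy. The $f_k$ are continuous, and by \eqref{eq:w2} they decrease to $\min\{J,c(G,\cdot)\}$. The sets $\{P:f_k(P)\ge\lim_ju_j\}$ are nested, compact and nonempty, so they have a common point. Hence $u_k$ decreases to $C(\N)$. Run both searches until the bounds are within $\epsilon$.
\end{proof}

Thus any convergent hierarchy of upper bounds for $\Theta$, such as the one sought in \cite{Meiburg}, would give an algorithm for all of these channels. In the other direction, a proof that $\Theta$ is uncomputable is free to use noise, quantum outputs and an entangled jammer.

\appendix

\section{Small Cases}\label{app}
Whenever the capacities of the graphs $G^w$ are known, so is the capacity of every jammed channel with confusion graph $G$.

\begin{theorem}
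Suppose that the confusion graph of a jammed channel is perfect, as it always is when $|\X|\le4$. Then
$$C(\N)=\max\ \min\{J(P_X),\,H(X|U)\},$$
where the maximum is over joint distributions of an independent set $U$ of $G$ and a letter $X\in U$.
\end{theorem}
\begin{proof}
Replacing vertices by independent sets preserves perfection \cite{L72}. So $\Theta(G^w)=\alpha(G^w)$, which is the largest $w$-weight of an independent set of $G$.

Let $g(P)$ be the largest $H(X|U)$ with $P_X=P$. This function is concave and upper semicontinuous. Among distributions $Q$ on a fixed set $U$, the maximum of $H(Q)+Q\cdot\log w$ is $\log\sum_{a\in U}w_a$. Hence $g$ satisfies \eqref{eq:w1} in place of $c(G,\cdot)$. The argument for \eqref{eq:w2} gives $g=c(G,\cdot)$, and Theorem~\ref{thm:main} applies.
\end{proof}

The term $J(P_X)$ is not conditioned on $U$, as it would be for a code that time-shares between independent sets on a fixed schedule. With scrambling, the schedule itself carries information about the earlier blocks.

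The smallest imperfect graph is the pentagon. Take the channel built from $C_5$ in the proof of Theorem~\ref{thm:comp}, and erase each output independently with probability $p<1$. The jammer does not see the erasures.

\begin{theorem}
The jammed pentagon with erasure probability $p<1$ has capacity
$$\min\Big\{(1-p)\log\tfrac52,\ \tfrac12\log5\Big\}.$$
\end{theorem}
\begin{proof}
The confusion graph is still $C_5$. Both $J$ and $c(C_5,\cdot)$ are concave and invariant under rotation, so the uniform distribution maximizes both. There $c=\log\Theta(C_5)=\frac12\log5$, by Lov\'asz \cite{Lovasz}. An unerased output leaves at most two possible inputs, and a uniformly random incident edge leaves exactly one bit of uncertainty. So $J=(1-p)(\log5-1)$.
\end{proof}

The capacity stays at $\frac12\log5$ for all $p\le0.12$. In contrast, any outer code over Shannon's five words of length two has rate at most $(1-p^2)\cdot\frac12\log5$, because both letters of a word are erased with probability $p^2$.

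\end{document}
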